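\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,natbib,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\e}{\varepsilon}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ER}{\mathsf{Excess}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{The noise level in forecasting from dependent data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Without realizability, learning from dependent data is governed by a long-run variance, which can exceed its iid value by a factor of the mixing time. We show that this cost comes from testing on an independent sample. If the task is to predict the observed trajectory $h$ steps ahead, the noise level of linear regression involves only $h$ consecutive observations. For $h=1$ it is the iid noise level, and the targets need not mix at all. The phenomenon is general. For every binary class and every known covariate marginal, iid data are the hardest stationary process up to a logarithm, and every bounded class obeys its Gaussian width bound under stationarity alone. If the marginal is unknown, the mixing time $\tau$ enters one-step bounds only additively. For VC dimension $d$ and dependence of range $\tau$, the minimax rate is exactly of order $\min\{1,\sqrt{(h\wedge\tau)d/n}+\tau d/n\}$.
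\end{abstract}

\section{Introduction}\label{sec:intro}

Learning from independent samples is well understood whether or not the model is correct. For one trajectory of a dependent process the picture is divided. If the model is realizable with martingale noise, the iid rates persist \citep{simchowitz,ziemanntu}. Otherwise the standard tool is blocking \citep{yu}, which divides the sample size by a mixing time $\tau$. \citet{nagaraj} showed that this loss is real in the worst case, already for linear regression. \citet{ztpm23} identified what is responsible on a given instance: after a burn-in, the excess risk of ordinary least squares (OLS) is controlled by the long-run variance of the score. They later extended this to a family of nonlinear classes \citep{ztpm24}. The long-run variance can be $\tau$ times its iid counterpart, and both results require the whole process to mix. The survey of \citet{tsiamis} asks when dependent data are as easy as independent data, and whether mixing is needed. Without realizability, the answers appear discouraging.

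The agnostic results above share a convention: the predictor is evaluated on a fresh draw, independent of the training data. In forecasting and control it is instead used on the same trajectory, a few steps later. We show that for this task both questions have favorable answers, with no realizability assumption and for general hypothesis classes.

\subsection{Contributions}

Consider first a stationary scalar sequence with autocovariances $\gamma_j$ and sample mean $\bar Y_n$. On a fresh draw, the excess risk of $\bar Y_n$ is about $n^{-1}\sum_{j\in\mathbb Z}\gamma_j$. On the next observation it is
\begin{equation}\label{eq:cancel}
\E(Y_{n+1}-\bar Y_n)^2-\gamma_0=\frac{\gamma_0}{n}-\frac{2}{n^2}\sum_{j=1}^n j\gamma_j .
\end{equation}
Correlations inflate the estimation error, but they also make that error informative about $Y_{n+1}$, and the two effects cancel to first order. For OLS this cancellation is known asymptotically \citep{hsu}. It is not uniform: the last term of \eqref{eq:cancel} can be of order one.

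We obtain a uniform version in two steps. First, stationarity converts a pathwise regret bound into a forecasting guarantee, with no concentration inequality. Second, we use regret bounds whose noise terms involve only a fixed comparator and $h$ consecutive observations. Their expectations cannot see dependence at any longer range. Mixing is then needed for one purpose only, which is to learn the geometry of the covariates.

\paragraph{Informal version of the main results.}
\textit{Let the data be stationary. Once the Gram matrix of the covariates is well conditioned, linear regression at forecast horizon $h$ admits the guarantee}
\[
\text{Excess Risk}\ \lesssim\ \frac{\text{normalized variance of the score over $h$ steps}}{n}.
\]
\textit{For general bounded classes and $h=1$, the classical iid bounds hold for every stationary process if the covariate marginal is known. If it is unknown, they hold up to an additive term that depends on the mixing of the covariates alone.}

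\paragraph{Applicability.}
The targets may have long memory, be periodic, or fail to be ergodic. When the marginal is known, the same is true of the covariates. For an ergodic process, the expected loss that we bound is also the almost sure long-run average loss of the forecaster on a rolling window of length $n$.

\paragraph{Outline.}
Section~\ref{sec:prels} formulates the problem. Section~\ref{sec:results} states the upper and lower bounds and compares them with earlier work. Section~\ref{sec:overview} constructs the forecasters and states the supporting results. Section~\ref{sec:summary} concludes, and Appendix~\ref{sec:proofs} contains the remaining proofs.

\section{Preliminaries}\label{sec:prels}

\paragraph{Notation.}
The letters $c,C$ denote universal positive constants, and $a\lesssim b$ means $a\le Cb$. For a positive semidefinite matrix $A$ with pseudoinverse $A^\dagger$ we write $\|v\|_A^2=v^\T Av$. We write $\mu g$ for $\int g\,d\mu$. Covering numbers $\mathcal N(\F,\cdot,\e)$ use centers in $\F$. Bounded classes are assumed countable, to avoid questions of measurability.

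\paragraph{Problem Formulation.}
Throughout, $Z_t=(X_t,Y_t)$, $t\in\mathbb Z$, is strictly stationary, $X_t$ takes values in a standard Borel space and has law $\mu$, and $Y_t$ is real. A \emph{forecaster with horizon} $h\ge1$ is a measurable function $\widehat Y$ of $(Z_{1:n},X_{n+h})$. Its excess risk against a class $\F$ is
\begin{equation}\label{eq:excess}
\ER_h(\widehat Y)\triangleq \E\,\ell(\widehat Y,Y_{n+h})-\inf_{f\in\F}\E\,\ell(f(X_0),Y_0).
\end{equation}
The loss is either the square loss $(u-y)^2$ or the absolute loss $|u-y|$. By \emph{classification} we mean the absolute loss with $\{\pm1\}$-valued targets and hypotheses. The loss of $u\in[-1,1]$ is then twice the error probability of a random sign with mean $u$.

\paragraph{The Noise Term.}
In linear regression the loss is the square loss, $X_t\in\R^d$ and $\F=\{\ip{\theta}{\cdot}:\theta\in\R^d\}$. Assume that $\Sigma_X\triangleq\E X_0X_0^\T\succ0$. Let $\theta_\star$ minimize $\E(Y_0-\ip{\theta}{X_0})^2$, and set
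\begin{equation}\label{eq:nu}
W_t\triangleq Y_t-\ip{\theta_\star}{X_t},\qquad V_t\triangleq W_t\Sigma_X^{-1/2}X_t,\qquad
\nu_h\triangleq\frac1h\,\E\Big\|\sum_{t=1}^hV_t\Big\|_2^2 .
\end{equation}
We call $\nu_h$ the \emph{noise level at horizon $h$}. The quantity $\nu_1$ is the noise level of iid data with the same marginal. If the autocovariances of $V$ are summable, then $\nu_h$ converges, as $h\to\infty$, to the trace of the covariance in the central limit theorem.

\paragraph{$\beta$-mixing.}
Let $\beta_Z(j)$ be the total variation distance between the joint law of $((Z_t)_{t\le0},(Z_t)_{t\ge j})$ and the product of its two marginals. Define $\beta_X(j)$ in the same way from the covariates alone. If the loss is bounded by $B$, then \eqref{eq:excess} differs from the excess risk on an independent test point by at most $B\beta_Z(h)$. The usual criterion is therefore the special case of \eqref{eq:excess} in which the horizon exceeds the mixing time.

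\section{Main Results}\label{sec:results}

We begin with linear regression. Define blocks of $h$ consecutive times by $B_k\triangleq\{2(k-1)h+1,\dots,(2k-1)h\}$, and let
\[
\delta(m)\triangleq\Pr\Big(\frac1{mh}\sum_{k=1}^m\sum_{t\in B_k}X_tX_t^\T\not\succeq\tfrac12\Sigma_X\Big),\qquad
\Xi_t\triangleq Y_t^2+W_t^2,\qquad \Lambda_t\triangleq X_t^\T\Sigma_X^{-1}X_t .
\]

\begin{theorem}\label{thm:linear}
Fix $n,h\ge1$ and let $N=\lceil n/(2h)\rceil$. There is a forecaster, depending only on $n$ and $h$, such that for every stationary process with finite fourth moments and every $L\in[1,\sqrt{N/2}]$,
\begin{equation}\label{eq:linear}
\ER_h\lesssim\frac{\nu_h}{n}+e^{-L}\,\E\Xi_0+\max_{\frac{N}{4L^2}\le m\le N}\Big\{\|\Xi_0\|_{L^2}\sqrt{\delta(m)}+\frac1m\E\big[\Xi_0\Lambda_0\one\{\Lambda_0>\tfrac m{48}\}\big]\Big\}.
\end{equation}
\end{theorem}

No mixing is assumed. Mixing of the covariates is one way of making $\delta(m)$ small.

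\begin{corollary}\label{cor:linear}
Suppose in addition that $\E\ip{v}{X_0}^4\le\kappa(v^\T\Sigma_Xv)^2$ for all $v$, that $n\ge2$, and that
\[
\beta_X(\tau)\le n^{-5},\qquad n\ge C\big(h+\kappa\tau(d+\log n)\big)\log^2n .
\]
Then, with $K=n/(Ch\log^2n)$,
\begin{equation}\label{eq:corlinear}
\ER_h\lesssim\frac{\nu_h}{n}+\frac{\|\Xi_0\|_{L^2}}{n^2}+\frac1K\E\big[\Xi_0\Lambda_0\one\{\Lambda_0>K\}\big].
\end{equation}
\end{corollary}

\begin{itemize}[leftmargin=*]
\item The last term of \eqref{eq:corlinear} vanishes if $\Lambda_0\le K$ almost surely. For fixed $h$ it is $o(1/n)$ whenever the data have more than four moments.
\item For $h=1$ the leading term is that of iid data. The long-run variance does not appear, and it may be infinite.
\item The main variance term of \citet{ztpm23}, for stationary data and block length $\tau$, is $\nu_\tau/n$. This is the leading term above at $h=\tau$.
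\item The forecaster is an average of recursive least squares predictions. It runs in polynomial time and has no tuning parameter. Vector targets are handled one coordinate at a time.
\item OLS does not satisfy the theorem. Take $X_t=1$ and $Y_t=\sqrt2\cos(\pi t/n+U)$ with $U$ uniform on $[0,2\pi]$. Then $\nu_1=1$ and $\delta(m)=0$, while \eqref{eq:cancel} tends to $4/\pi^2$.
\end{itemize}

We turn to arbitrary classes. We state the bounds for $h=1$. Keeping every $h$-th observation gives bounds for horizon $h$, with $n/h$ in place of $n$. Let $w(\F)\triangleq\E\sup_{f\in\F}G(f)$ be the Gaussian width, where $G$ is the isonormal process on $L^2(\mu)$. Let $w(\F,r)$ be the supremum of the widths of the sets $\{g\in\F:\|g-f\|_{L^2(\mu)}\le r\}$ over $f\in\F$.

\begin{theorem}[Stationarity suffices]\label{thm:known}
Fix $\mu$ and a class $\F$ of $[-1,1]$-valued functions.
\begin{enumerate}[label=(\alph*),leftmargin=*]
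\item There are forecasters, depending on $\F$ and $\mu$, such that for every stationary process with $X_0\sim\mu$ and $|Y_0|\le1$,
\begin{align*}
\ER_1&\lesssim \frac{w(\F)}{\sqrt n}&&\text{(absolute loss)},\\
\ER_1&\lesssim\inf_{r>0}\Big\{\frac{\log\mathcal N(\F,L^2(\mu),r)}{n}+\frac{w(\F,r)}{\sqrt n}\Big\}&&\text{(square loss)}.
\end{align*}
\item In classification, let $M^{\rm iid}_n$ and $M^{\rm stat}_n$ be the minimax values of $\ER_1$ over all iid processes and over all stationary processes with $X_0\sim\mu$. Then
\[
M_n^{\rm iid}\ \le\ M_n^{\rm stat}\ \le\ C\,M_n^{\rm iid}\log(e/M_n^{\rm iid}).
\]
\end{enumerate}
\end{theorem}

Part (b) holds for every binary class, every marginal and every $n$. When $\mu$ is unknown, the distances between hypotheses must be learned from the covariates. Define
\[
H(\e)\triangleq1+\sup_Q\log\mathcal N(\F,L^2(Q),\e),\qquad H_\infty(\e)\triangleq1+\sup_{|S|\le n}\log\mathcal N(\F,\ell^\infty(S),\e),
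\]
where $Q$ ranges over finitely supported probability measures and $S$ over sets of covariates.

\begin{theorem}[Mixing is an additive cost]\label{thm:unknown}
Let $\F$ be a class of $[-1,1]$-valued functions and let $n\ge8$. Fix integers $-1\le i\le J\le\log_2n$, with $i=-1$ for the absolute loss. There is a forecaster, depending on neither $\mu$ nor $\beta_X$, such that for every stationary process with $|Y_0|\le1$ and every $\tau\ge1$,
\begin{equation}\label{eq:unknown}
\ER_1\lesssim\frac{H(2^{-i})}{n}+\sum_{j=i+1}^J2^{-j}\sqrt{\frac{H(2^{-j})}{n}}+2^{-J}+\rho_\tau\log n,
\end{equation}
where $\rho_\tau\triangleq\beta_X(\tau)+\int_0^1\min\{1,\tau H_\infty(s)/n\}\,ds$.
\end{theorem}

The first three terms of \eqref{eq:unknown} form the usual iid entropy bound. Suppose that $H(\e)=O(\e^{-p})$ with $0<p<2$. The standard comparison through the fat-shattering dimension \citep[Chapter 12]{anthony} gives $H_\infty(s)\lesssim H(cs)\log^2(2n/s)$. For the square loss we obtain
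\[
\ER_1=O\Big(n^{-\frac2{2+p}}+(\tau/n)^{1\wedge\frac1p}\log^4n+\beta_X(\tau)\log n\Big).
\]
The first term is the iid minimax rate over such classes \citep{rst}. The second has a strictly larger exponent.

The last theorem shows that the horizon and the mixing time enter in the right way.

\begin{theorem}[Optimality]\label{thm:minimax}\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item In classification, for all $n,d,h,\tau\ge1$,
\[
\sup_{\F:\,\mathrm{VC}(\F)\le d}\ \inf_{\widehat Y}\ \sup_{Z:\,\beta_Z(\tau)=0}\ER_h(\widehat Y)\ \asymp\ \min\Big\{1,\sqrt{\frac{(h\wedge\tau)\,d}{n}}+\frac{\tau d}{n}\Big\}.
\]
For $h\le\tau$, the upper bound needs only $\beta_X(\tau)=0$.
\item In linear regression, for each integer $1\le s\le h\wedge n$ there is a family of stationary processes with Gaussian marginals, $\beta_Z(s)=0$ and a common value $\nu_h\in[sd/3,sd]$, on which every forecaster has $\sup\ER_h\ge\nu_h/(3n)$.
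\item In linear regression with $X_t=1$, the minimax value of $\ER_1$ over all stationary processes with $\mathrm{Var}(Y_0)=1$ is
\[
\sec^{2n+2}\Big(\frac{\pi}{2n+2}\Big)-1=\frac{\pi^2}{4n}+O(n^{-2}).
\]
\end{enumerate}
\end{theorem}

By (a), excess error $\e$ takes on the order of $\tau d/\e^2$ observations on an independent test point, but only $d/\e^2+\tau d/\e$ on the next point of the trajectory. In the setting of (c) the iid value is $1/n$, so arbitrary dependence costs asymptotically a factor of $\pi^2/4$.

\subsection{Comparison to Related Work}\label{sec:related}

The closest results are those of \citet{ztpm23,ztpm24} and \citet{nagaraj}. They concern an independent test point, which in our terms is the regime $h\ge\tau$. There our bounds reproduce the block variance of the former and the worst-case factor $\tau$ of the latter. At shorter horizons the rate improves by as much as a factor $\tau/h$ in linear regression, and mixing of the targets is no longer required. Theorems~\ref{thm:known} and~\ref{thm:unknown} also require no equivalence of norms on the class. In the other direction, the upper bounds of \citet{ztpm23,ztpm24} hold with high probability and for empirical risk minimization, and those of \citet{ztpm23} allow nonstationary data. Ours hold in expectation, use improper predictors and need stationarity. Our forecasters for general classes are not computationally efficient.

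\citet{hsu} show that, for a fixed and sufficiently regular weakly dependent process, the $1/n$ term in the $h$-step error of OLS involves only autocovariances of the score at lags below $h$. Theorem~\ref{thm:linear} is a finite-sample counterpart that is uniform over the dependence of the targets. As noted above, this requires a different estimator.

\paragraph{Further Related Work.}
Risk on the continuation of the sample is studied by \citet{agarwal}, \citet{km17} and \citet{hanneke}, whose leading terms deteriorate with slower mixing. \citet{km16} avoid mixing at the price of a discrepancy term and sequential complexities, and the latter do not vanish even for thresholds. Recent work on learning from regenerative processes \citep{banerjee} concerns the long-run risk, and the sharp variance terms of \citet{zhou} concern realizable linear systems.

Our proofs borrow several ideas. Averaging an online rule over suffixes of a stationary sample is the device that \citet{han} use for well-specified Markov chains under logarithmic loss. The linear rule is a variant of the online Newton step \citep{hazan}, with increasing weights to remove a logarithm as in \citet{lacoste}. Online chaining is due to \citet{cbl99} and \citet{gaillard}. We run it with the multiplicative update of \citet{cms} in the betting form of \citet{orabona}; see also \citet{liautaud}. Covers of the covariate distribution go back to \citet{benedek}. They have been used against adversarial labels when the covariates are iid \citep{lazaric} or conditionally smooth \citep{haghtalab}. Building a cover by running a realizable learner on all labelings follows \citet{hopkins}.

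\section{Proof Overview}\label{sec:overview}

Each upper bound, apart from the exact formula in Theorem~\ref{thm:minimax}(c), combines the following lemma with a deterministic regret inequality.

\subsection{From Regret to Risk}

\begin{lemma}\label{lem:suffix}
Let $(p_t)$ be a probability vector on $\{1,\dots,n+h\}$, and let $\hat y_t=a_t(Z_{1:t-h},X_t)$ for measurable maps $a_t$. The forecaster $\widehat Y\triangleq\sum_tp_t\,a_t(Z_{n+h-t+1:n},X_{n+h})$ satisfies, for every fixed $f$ with finite risk,
\[
\E\,\ell(\widehat Y,Y_{n+h})-\E\,\ell(f(X_0),Y_0)\le\E\sum_tp_t\big[\ell(\hat y_t,Y_t)-\ell(f(X_t),Y_t)\big].
\]
\end{lemma}
\begin{proof}
The loss is convex, and $(Z_{n+h-t+1:n},Z_{n+h})$ has the same law as $(Z_{1:t-h},Z_t)$.
\end{proof}

\subsection{Recursive Least Squares with a Doubled Step}

Give block $B_k$, $1\le k\le N$, the weight $w_k\triangleq e^{-N/k}$. Let $A_k\triangleq\sum_{j\le k}w_j\sum_{t\in B_j}X_tX_t^\T$, with $A_0=0$, and start from $\theta_1=0$. Split each block into \emph{covered} and \emph{uncovered} times:
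\[
C_k\triangleq\{t\in B_k:\ 8hw_kX_tX_t^\T\preceq A_{k-1}\},\qquad U_k\triangleq B_k\setminus C_k .
\]
Predict $\hat y_t=\ip{\theta_k}{X_t}$ for $t\in C_k$ and $\hat y_t=0$ for $t\in U_k$. After the block, put $A_k'\triangleq A_{k-1}+w_k\sum_{t\in C_k}X_tX_t^\T$ and
\begin{equation}\label{eq:update}
\theta_k'\triangleq\theta_k+2w_k(A_k')^\dagger\sum_{t\in C_k}(Y_t-\hat y_t)X_t .
\end{equation}
Let $\theta_{k+1}$ be the minimizer of least norm of
\begin{equation}\label{eq:Q}
Q_k(\theta)\triangleq\|\theta-\theta_k'\|_{A_k'}^2+w_k\sum_{t\in U_k}\ip{\theta}{X_t}^2 .
\end{equation}

\begin{proposition}\label{prop:rls}
For every realization of the data,
\begin{equation}\label{eq:rls}
\sum_{k=1}^Nw_k\sum_{t\in B_k}\big[(Y_t-\hat y_t)^2-W_t^2\big]\le\sum_{k=1}^N\Big(4w_k^2\Big\|\sum_{t\in C_k}W_tX_t\Big\|_{A_{k-1}^\dagger}^2+2w_k\sum_{t\in U_k}Y_t^2\Big).
\end{equation}
\end{proposition}

The step in \eqref{eq:update} is twice the least squares step. This leaves half of the curvature of the loss unused, and that half absorbs the learner's own error. As a result, the right side of \eqref{eq:rls} contains the residuals of $\theta_\star$ and not those of the iterates.

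\subsection{Chaining by Betting}

In this subsection targets and predictions lie in $[-1,1]$. An \emph{online rule} predicts $\hat y_t$ from the earlier pairs and $x_t$. Its regret against a $[-1,1]$-valued function $f$ is $\mathsf{Reg}(f)\triangleq\sum_t[\ell(\hat y_t,y_t)-\ell(f(x_t),y_t)]$. Let $\phi_\eta(v)\triangleq\min\{|v|,\eta v^2\}$.

\begin{lemma}\label{lem:betting}
Fix a function $g_\circ$ and a finite family $(g_u,\eta_u,\pi_u)_{u\in\mathcal U}$ of functions, rates $\eta_u>0$ and weights $\pi_u\in(0,1]$. For either loss there is an online rule such that, for every sequence, every $f$ and every $S\subset\mathcal U$,
\[
\frac{\mathsf{Reg}(f)}4\le\sum_{u\in\mathcal U}\frac{\pi_u}{\eta_u}+\sum_{u\in S}\Big(\frac{\log(1/\pi_u)}{\eta_u}+\sum_t\phi_{\eta_u}(g_u(x_t))\Big)+\sum_t\Big|f-g_\circ-\sum_{u\in S}g_u\Big|(x_t).
\]
\end{lemma}

Only the links $u\in S$ that approximate the comparator are evaluated on the data. Their expected size depends on the marginal alone, so no uniform law of large numbers is needed.

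\begin{corollary}\label{cor:chain}
Let $G_i,\dots,G_J$ be finite sets of functions with $\log|G_j|\le H_j$, where $H_j$ is nondecreasing and $H_j\ge\log2$ for $j>i$. For the absolute loss assume $|G_i|=1$. Given rates $\eta_j>0$, there is an online rule such that, for every sequence, every $f$ and all $g_j\in G_j$,
\[
\mathsf{Reg}(f)\lesssim\log|G_i|+\sum_{j=i+1}^J\Big(\frac{H_j}{\eta_j}+\sum_t\phi_{\eta_j}\big((g_j-g_{j-1})(x_t)\big)\Big)+\sum_t|f-g_J|(x_t).
\]
\end{corollary}

\subsection{Learning the Geometry of the Covariates}

When $\mu$ is unknown, we build the sets $G_j$ from the first quarter of the covariates. We then need empirically close functions to remain close on later covariates. Like the lower tail of a Gram matrix, this is a one-sided statement that does not involve the targets.

\begin{lemma}\label{lem:lower}
Let $n\ge8\tau$ and $q=\lfloor n/4\rfloor$, and let $\hat\mu$ be the empirical measure of $X_{1:q}$. Let $\phi$ be $|\cdot|$ or some $\phi_\eta$. If $f,g\in\F$ are chosen measurably from $X_{1:q}$, then for every $t>n/2$,
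\[
\E\,\phi\big((f-g)(X_t)\big)\le24\,\E\,\hat\mu\phi(f-g)+C\rho_\tau .
\]
\end{lemma}

\section{Summary}\label{sec:summary}

In agnostic forecasting of a stationary process, the noise level is set by the forecast horizon. Two facts account for this:
\begin{itemize}[leftmargin=*]
\item The interaction between the noise and the class can be controlled pathwise, by terms whose expectations involve only $h$ consecutive observations.
\item Dependence at longer range affects only how fast the geometry of the covariates is learned. This costs nothing if the marginal is known, and an additive term otherwise.
\end{itemize}
We do not know whether the logarithm in Theorem~\ref{thm:known}(b) is necessary, or whether a variance-sensitive bound like \eqref{eq:linear} holds for every convex class.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:rls}}

Fix $k$ and write $w=w_k$. For $t\in C_k$, the vector $X_t$ lies in the range of $A_{k-1}$. Since $|C_k|\le h$, we also have $8w\sum_{t\in C_k}X_tX_t^\T\preceq A_{k-1}\preceq A_k'$. For $g$ in the range of $A$, $\|g\|^2_{A^\dagger}=\sup_v\{2\ip{v}{g}-\|v\|_A^2\}$. Hence, for any real numbers $c_t$,
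\begin{equation}\label{eq:leverage}
\Big\|\sum_{t\in C_k}c_tX_t\Big\|^2_{(A_k')^\dagger}\le\Big\|\sum_{t\in C_k}c_tX_t\Big\|^2_{A_{k-1}^\dagger}\le\frac1{8w}\sum_{t\in C_k}c_t^2 .
\end{equation}
Let $\Phi_k=\frac12\|\theta_k-\theta_\star\|^2_{A_{k-1}}$ and $\Phi_k'=\frac12\|\theta_k'-\theta_\star\|^2_{A_k'}$. For $t\in C_k$ put $D_t=\ip{\theta_k-\theta_\star}{X_t}$ and $e_t=Y_t-\hat y_t=W_t-D_t$. Expanding \eqref{eq:update}, with all sums over $C_k$,
\[
\Phi_k'-\Phi_k=\frac w2\sum D_t^2+2w\sum e_tD_t+2w^2\Big\|\sum e_tX_t\Big\|^2_{(A_k')^\dagger}.
\]
Moreover $e_t^2-W_t^2=-2e_tD_t-D_t^2$. Adding the two identities gives
\begin{align}
w\sum(e_t^2-W_t^2)+\Phi_k'-\Phi_k&=-\frac w2\sum D_t^2+2w^2\Big\|\sum(W_t-D_t)X_t\Big\|^2_{(A_k')^\dagger}\notag\\
&\le4w^2\Big\|\sum W_tX_t\Big\|^2_{A_{k-1}^\dagger}.\label{eq:covered}
\end{align}
The last step uses $\|a-b\|^2\le2\|a\|^2+2\|b\|^2$ and \eqref{eq:leverage}.

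The function $Q_k$ in \eqref{eq:Q} is nonnegative, has quadratic part $A_k$ and is minimized at $\theta_{k+1}$. Therefore $2\Phi_{k+1}=Q_k(\theta_\star)-Q_k(\theta_{k+1})\le2\Phi_k'+w\sum_{t\in U_k}(Y_t-W_t)^2$. It follows that
\begin{equation}\label{eq:uncovered}
w\sum_{t\in U_k}(Y_t^2-W_t^2)+\Phi_{k+1}-\Phi_k'\le2w\sum_{t\in U_k}Y_t^2 .
\end{equation}
Sum \eqref{eq:covered} and \eqref{eq:uncovered} over $k$, and use $\Phi_1=0\le\Phi_{N+1}$.\hfill$\blacksquare$

\subsection{Proofs of Theorem~\ref{thm:linear} and Corollary~\ref{cor:linear}}

For $t\in B_k$, the prediction $\hat y_t$ depends only on $X_t$ and on the blocks before $B_k$, which end before time $t-h$. The last block ends at $(2N-1)h\le n+h$. We may thus apply Lemma~\ref{lem:suffix} with $p_t=w_k/\Omega$ for $t\in B_k$, where
\[
\Omega\triangleq h\sum_{k=1}^Nw_k\ge\frac{hN}{2e^2}\ge\frac n{4e^2}.
\]
This gives $\ER_h\le\Omega^{-1}\sum_k\E R_k$, where $R_k$ is the $k$-th summand on the right of \eqref{eq:rls}. By \eqref{eq:leverage} we always have
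\begin{equation}\label{eq:crude}
R_k\le2w_k\sum_{t\in B_k}\Xi_t .
\end{equation}
The indices $k<N/L$ have $w_k\le e^{-L}$, so they contribute at most $Ce^{-L}\E\Xi_0$.

Now let $k\ge N/L$ and $m_k=\lfloor k^2/(2N)\rfloor$. Since $k^2/(2N)\ge1$,
\[
\frac N{4L^2}\le\frac{k^2}{4N}\le m_k\le\frac k2 .
\]
For $k-m_k\le j<k$ we have $N/j-N/k\le2Nm_k/k^2\le1$, so $w_j\ge w_k/e$. By stationarity, outside an event of probability $\delta(m_k)$,
\[
A_{k-1}\succeq\tfrac16\,w_km_kh\,\Sigma_X .
\]
When this holds, every $t\in U_k$ has $\Lambda_t>m_k/48$. Writing the sum over $C_k$ as the sum over $B_k$ minus the sum over $U_k$, we then get
\[
R_k\le\frac{48w_k}{m_kh}\Big(\Big\|\sum_{t\in B_k}V_t\Big\|_2^2+h\sum_{t\in U_k}W_t^2\Lambda_t\Big)+2w_k\sum_{t\in U_k}Y_t^2 .
\]
On the exceptional event we use \eqref{eq:crude} and the Cauchy--Schwarz inequality. Altogether,
\[
\E R_k\lesssim\frac{w_k}{m_k}\nu_h+hw_k\Big(\frac1{m_k}\E\big[\Xi_0\Lambda_0\one\{\Lambda_0>\tfrac{m_k}{48}\}\big]+\|\Xi_0\|_{L^2}\sqrt{\delta(m_k)}\Big).
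\]
Finally $\sum_{k\ge N/L}w_k/m_k\le\frac4N\sum_{k\le N}(N/k)^2e^{-N/k}\le4$. Dividing by $\Omega$ proves \eqref{eq:linear}.

For the corollary take $L=2\log n$. Every $m$ in \eqref{eq:linear} then satisfies $n/(32\log^2n)\le mh\le n$. We use the following theorem of \citet{oliveira}: under the fourth moment condition, the empirical second moment matrix of at least $C\kappa(d+\log(1/\delta))$ iid copies of $X_0$ dominates $\Sigma_X/2$ with probability at least $1-\delta$. List the $mh$ times in $B_1\cup\dots\cup B_m$ in order, and deal them cyclically into $\tau$ subsequences. Each has at least $\lfloor mh/\tau\rfloor$ elements, spaced at least $\tau$ apart. Along a subsequence of length $l$, the law of the covariates is within $l\beta_X(\tau)$ of the product law in total variation. Taking $\delta=n^{-5}$ and a union bound gives $\delta(m)\le(\tau+mh)n^{-5}\le2n^{-4}$. Substitution in \eqref{eq:linear} yields \eqref{eq:corlinear}.\hfill$\blacksquare$

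\subsection{Proofs of Lemma~\ref{lem:betting} and Corollary~\ref{cor:chain}}

For the absolute loss let $\tilde\ell=\ell$. For the square loss let $\tilde\ell(v,y)=(v-y)^2/4$ if $|v-y|\le2$, and $\tilde\ell(v,y)=|v-y|-1$ otherwise. In both cases $\tilde\ell(\cdot,y)$ is convex and $1$-Lipschitz on $\R$, and clipping a prediction to $[-1,1]$ does not increase it. It suffices to bound the $\tilde\ell$-regret of unclipped predictions $\tilde y_t$ by the right side of the lemma.

Let $\bar g_u$ be $g_u$ clipped to $[-\frac1{2\eta_u},\frac1{2\eta_u}]$. Give link $u$ the initial wealth $K_{u,0}=\pi_u/\eta_u$, and set
\[
\tilde y_t=g_\circ(x_t)+\sum_{u\in\mathcal U}\eta_uK_{u,t-1}\,\bar g_u(x_t),\qquad K_{u,t}=K_{u,t-1}\big(1+\eta_uz_t\,\bar g_u(x_t)\big).
\]
Here $-z_t\in[-1,1]$ is a subgradient of $\tilde\ell(\cdot,y_t)$ at $\tilde y_t$. By convexity, the $\tilde\ell$-regret after $T$ rounds is at most
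\begin{equation}\label{eq:wealth}
\sum_tz_t\big(f(x_t)-\tilde y_t\big)=\sum_tz_t(f-g_\circ)(x_t)+\sum_{u\in\mathcal U}(K_{u,0}-K_{u,T}).
\end{equation}
Every $K_{u,T}$ is positive, so we may discard those with $u\notin S$. For $u\in S$ we use $v\ge\log v$, and $\log(1+v)\ge v-v^2$ for $|v|\le1/2$, to get
\begin{align*}
K_{u,T}\ge\frac{\log(\eta_uK_{u,T})}{\eta_u}&\ge\frac{\log\pi_u}{\eta_u}+\sum_t\big[z_t\bar g_u(x_t)-\eta_u\bar g_u(x_t)^2\big]\\
&\ge\frac{\log\pi_u}{\eta_u}+\sum_t\big[z_tg_u(x_t)-\phi_{\eta_u}(g_u(x_t))\big].
\end{align*}
The last step holds because $\eta_u\bar g_u^2+|g_u-\bar g_u|\le\phi_{\eta_u}(g_u)$. Substituting in \eqref{eq:wealth} proves the lemma.

For the corollary, take as links at level $j>i$ all differences $a-b$ with $(a,b)\in G_j\times G_{j-1}$, with rate $\eta_j$ and weight $e^{-2H_j}$. The weights at each level sum to at most $1$, and $1\lesssim H_j$. Run the rule of the lemma once for each $g_\circ\in G_i$, and choose $S$ to consist of the links $g_j-g_{j-1}$. For the square loss, combine these runs by exponential weights. On $[-1,1]$ this loss is $\frac18$-exp-concave, so combining $M$ rules adds at most $8\log M$ to the regret \citep[Section 3.3]{cbl06}.\hfill$\blacksquare$

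\subsection{Proof of Theorem~\ref{thm:known}}

We run the online rules for $T=n+1$ rounds and apply Lemma~\ref{lem:suffix} with uniform weights.

\paragraph{Part (a).}
Norms and distances are those of $L^2(\mu)$, and we may assume $w(\F)<\infty$. By the majorizing measure theorem \citep[Theorem 2.4.1]{talagrand}, there are sets $\F_j\subset\F$ with $|\F_0|=1$, $|\F_j|\le2^{2^j}$ and
\[
\sup_{f\in\F}\sum_{j\ge0}2^{j/2}\,\mathrm{dist}(f,\F_j)\le Cw(\F).
\]
In particular $\mathrm{diam}(\F)\lesssim w(\F)$. Let $g_\circ$ be the element of $\F_0$. For $1\le j\le J=\lceil\log_2T\rceil$, take as links all $g=a-b$ with $(a,b)\in\F_j\times\F_{j-1}$ and $\|g\|>0$. Give such a link the rate $2^{j/2}/(\sqrt T\|g\|)$ and the weight $2^{-2^{j+1}}$. Then $\sum_u\pi_u/\eta_u\lesssim\sqrt T\,w(\F)$.

Fix $f\in\F$, let $f_j$ be a nearest point of $\F_j$, and let $S$ consist of the links $f_j-f_{j-1}$ of positive norm. These functions are deterministic, and each $X_t$ has law $\mu$. Taking expectations in Lemma~\ref{lem:betting} therefore gives, for either loss,
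\[
\E\,\mathsf{Reg}(f)\lesssim\sqrt T\,w(\F)+\sqrt T\sum_{j=1}^J2^{j/2}\|f_j-f_{j-1}\|+T\|f-f_J\|\lesssim\sqrt T\,w(\F).
\]
This proves the first bound. For the second, cover $\F$ by $\mathcal N(\F,L^2(\mu),r)$ balls of radius $r$, run this rule on the part of $\F$ in each ball, and combine the runs by exponential weights.

\paragraph{Part (b).}
The first inequality is trivial. Fix $\e_\star>M_n^{\rm iid}$. We may assume $\e_\star<1/40$, since predicting $0$ has excess risk at most $1$. Distances are now those of $L^1(\mu)$.

We claim that if $\e\ge40\e_\star$ and all pairwise distances in a finite set $P\subset\F$ lie in $(\e,4\e]$, then
\begin{equation}\label{eq:packing}
\log|P|\lesssim n\e_\star^2/\e .
\end{equation}
Assume $|P|\ge2$ and let $\lambda=20\e_\star/\e\le1/2$. Draw $f$ uniformly from $P$, and draw iid data with $\E[Y\mid X]=\lambda f(X)$. The excess risk of a $[-1,1]$-valued predictor $\hat f$ is $\lambda\|\hat f-f\|_1$. So some learner has $\E\|\hat f-f\|_1\le\e/20$, and by Markov's inequality it identifies $f$ with probability at least $0.9$. By Fano's inequality, the mutual information between $f$ and the sample is at least $0.9\log|P|-0.33\ge0.4\log|P|$. It is also at most the largest Kullback--Leibler divergence between two of the sample laws, namely
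\[
\max_{f,g\in P}\ n\,\mu(f\ne g)\,\lambda\log\frac{1+\lambda}{1-\lambda}\le6n\e\lambda^2 .
\]
This proves \eqref{eq:packing}.

Let $\e_j=2^{1-j}$, and let $J$ be the last index with $\e_J\ge40\e_\star$. For $j\le J$ let $G_j\subset\F$ be a maximal set with pairwise distances greater than $\e_j$, so that $|G_0|=1$. The balls of radius $2\e_j$ around $G_{j-1}$ cover $G_j$, and \eqref{eq:packing} applies within each of them. By induction, $\log|G_j|\le H_j\triangleq Cn\e_\star^22^j$. Let $i$ be the last index in $\{0,\dots,J\}$ with $H_i<\log2$, or $i=0$ if there is none. Then $|G_i|=1$.

Apply Corollary~\ref{cor:chain} with $\eta_j=2^j\e_\star$, taking $g_j\in G_j$ nearest to $f$. For $\{\pm1\}$-valued functions, $\mu(g_j-g_{j-1})^2=2\|g_j-g_{j-1}\|_1\lesssim2^{-j}$. Each level thus contributes $O(n\e_\star)$ to the expected regret, and so does the final remainder. There are $O(\log(1/\e_\star))$ levels. Letting $\e_\star\downarrow M_n^{\rm iid}$ finishes the proof.\hfill$\blacksquare$

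\subsection{Proofs of Lemma~\ref{lem:lower} and Theorem~\ref{thm:unknown}}

Let $m=\lfloor q/\tau\rfloor\ge n/(16\tau)$, and let $\mu^*$ be the empirical measure of $m$ iid draws from $\mu$. For $s>0$ define the nonnegative variable
\[
D(s)=\sup_{f,g\in\F}\big[\mu(|f-g|>2s)-3\mu^*(|f-g|>s)\big].
\]
We first show that
\begin{equation}\label{eq:D}
\E D(s)\le\min\{1,4H_\infty(s/4)/m\}.
\end{equation}
By Jensen's inequality we may replace $\mu$ by the empirical measure of an independent second sample of size $m$. Take an $s/4$-cover of $\F$ in the supremum norm on the set of all $2m$ points. If $f',g'$ approximate $f,g$, then on these points the set $\{|f'-g'|>3s/2\}$ contains $\{|f-g|>2s\}$ and is contained in $\{|f-g|>s\}$. There are at most $e^{2H_\infty(s/4)}$ such sets. Write $b_l,b_l'$ for the indicators of one of them on the two samples. Exchanging the samples pointwise, with Rademacher signs $\sigma_l$, gives
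\[
m\,\E D(s)\le\E\max\sum_{l=1}^m(b_l'-3b_l)=\E\max\sum_{l=1}^m\big[2\sigma_l(b_l'-b_l)-(b_l'+b_l)\big].
\]
Given the samples, each sum $\Gamma$ on the right satisfies $\E e^{\Gamma/2}\le1$, because $(b_l'-b_l)^2\le b_l'+b_l$. The expected maximum is hence at most twice the logarithm of the number of sets. This proves \eqref{eq:D}.

On $[0,\infty)$ the function $\phi$ is nondecreasing and $2$-Lipschitz, with $\phi(v)\le v$ and $\phi(2v)\le4\phi(v)$. Hence, simultaneously for all $f,g\in\F$,
\[
\mu\phi(f-g)=\int_0^2\phi'(s)\,\mu(|f-g|>s)\,ds\le12\,\mu^*\phi(f-g)+2\int_0^2D(s/2)\,ds .
\]
For $1\le r\le\tau$ let $\mu_r$ be the empirical measure of $(X_{r+l\tau})_{0\le l<m}$. By the coupling lemma of \citet{berbee}, this subsample can be coupled to an iid sample so that each coordinate differs with probability at most $\beta_X(\tau)$. Together with \eqref{eq:D}, this yields variables $\Delta_r$ with $\E\Delta_r\lesssim\rho_\tau$ such that
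\[
\mu\phi(f-g)\le12\,\mu_r\phi(f-g)+\Delta_r\qquad\text{for all }f,g\in\F .
\]
Average over $r$ and use $\tau^{-1}\sum_r\mu_r\le2\hat\mu$. Finally $t-q\ge\tau$, so $\E\phi((f-g)(X_t))\le\E\mu\phi(f-g)+2\beta_X(\tau)$. This proves the lemma.

For the theorem, let $G_j\subset\F$ be a minimal $2^{-j}$-cover in $L^2(\hat\mu)$, and note that $|G_{-1}|=1$. Apply Corollary~\ref{cor:chain} on the rounds $n/2<t\le n+1$, with $H_j=H(2^{-j})$ and $\eta_j=2^j\sqrt{H_j/n}$. This rule does not use $\tau$. If $n<8\tau$, then $\rho_\tau\ge1/8$ and \eqref{eq:unknown} is trivial. Otherwise fix $f\in\F$ and let $g_j\in G_j$ be nearest to $f$ in $L^2(\hat\mu)$. By the lemma,
\[
\E\,\phi_{\eta_j}\big((g_j-g_{j-1})(X_t)\big)\lesssim\eta_j4^{-j}+\rho_\tau,\qquad\E|f-g_J|(X_t)\lesssim2^{-J}+\rho_\tau .
\]
Sum over the $O(\log n)$ levels, and apply Lemma~\ref{lem:suffix} with uniform weights on these rounds.\hfill$\blacksquare$

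\subsection{Proof of Theorem~\ref{thm:minimax}}

\paragraph{Upper bound in (a).}
Let $h=1$ and $\beta_X(\tau)=0$. We may assume $n\ge16\tau d$. Put $\xi_l=X_{l\tau}$ for $1\le l\le m=\lfloor n/(4\tau)\rfloor$. For each $t>n/2$, the variables $\xi_1,\dots,\xi_m,X_t$ are iid. Given $k$ iid points labeled by some $f\in\F$, the one-inclusion predictor of \citet{hlw} disagrees with $f$ on a fresh point with probability at most $d/(k+1)$.

Let $J$ be the last index with $d2^J\le m$, and let $G_0=\{0\}$. For $1\le j\le J$ let $G_j$ consist of the one-inclusion predictors for all labelings of $\xi_1,\dots,\xi_{d2^j}$ by members of $\F$. Sauer's lemma gives $\log|G_j|\le H_j\triangleq d(j+1)$. Fix $f$, and let $g_j$ correspond to the labeling by $f$. Then $\Pr(g_j(X_t)\ne f(X_t))\le2^{-j}$. Corollary~\ref{cor:chain} on the rounds $n/2<t\le n+1$, with $\eta_j=\sqrt{2^jH_j/n}$, and Lemma~\ref{lem:suffix} give
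\[
\ER_1\lesssim\sum_{j\ge1}\sqrt{\frac{d(j+1)2^{-j}}{n}}+2^{-J}\lesssim\sqrt{\frac dn}+\frac{\tau d}n .
\]
For $1<h\le\tau$, apply this to the process at times $\dots,n-h,n,n+h$. It has $\lceil n/h\rceil$ observed pairs, and its covariates have dependence range $\lceil\tau/h\rceil\le2\tau/h$. For $h>\tau$ use the forecaster for horizon $\tau$. When $\beta_Z(\tau)=0$, its risk is the same at all horizons $h\ge\tau$.

\paragraph{A process with repetitions.}
Fix $s\le h\wedge n$. Let $(\zeta_l)$ be iid covariate--target pairs, and let $(\omega_l)$ be iid uniform variables independent of them. Put $Z_t=\zeta_{l(t)}$, where $l(t)$ maximizes $\omega_l$ over $t-s<l\le t$. This process is stationary with $\beta_Z(s)=0$. For $0\le j<s$,
\begin{equation}\label{eq:same}
\Pr\big(l(t)=l(t+j)\big)=\frac{s-j}{s+j},
\end{equation}
since the maximum over the union of the two windows must lie in their intersection. The number $M$ of distinct indices among $l(1),\dots,l(n)$ thus satisfies $\E M\le1+2n/(s+1)\le3n/s$. Given $(\omega_l)$, the forecaster sees $M$ iid pairs and is tested on an independent one.

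\paragraph{Lower bound in (a).}
On $\{1,\dots,d\}\times[0,1)$ define $f_a(i,x)=+1$ if $x\le a_i$ and $f_a(i,x)=-1$ otherwise, where the $a_i\in[0,1)$ are dyadic rationals. This class has VC dimension $d$. We may assume $\widehat Y\in[-1,1]$.

For the first term, use the process above with $s=h\wedge\tau\wedge n$. Let the covariate be uniform on the $d$ points $(i,1/2)$. Let the target at $(i,1/2)$ have mean $\lambda b_i$, where the $b_i$ are independent uniform signs and $\lambda=\min\{1/2,\sqrt{sd/(18n)}\}$. The Bayes classifier belongs to the class. Suppose that $M_i$ of the $M$ pairs fall at point $i$. By Pinsker's inequality, the laws of their targets under $b_i=\pm1$ are within $\sqrt{3\lambda^2M_i/2}$ in total variation. Since $\E M_i\le3n/(sd)$, this is at most $1/2$ in expectation. Averaged over $b$, the excess risk is therefore at least $\lambda/2$.

For the second term we may assume $\tau d\le n$. Otherwise replace $d$ by $d'=d\wedge n$ and $\tau$ by $\lfloor n/d'\rfloor$. Draw the first $\tau$ binary digits of each $a_i$ independently and uniformly, and set the others to zero. Let $(\chi_t)$ be iid marks that equal each $i\in\{1,\dots,d\}$ with probability $1/(8n)$, and $0$ otherwise. If all marks in $(t-\tau,t]$ vanish, set $X_t=(1,0)$. Otherwise let the latest nonzero mark be $\chi_{t-k+1}=i$, and set $X_t=(i,x)$, where the binary expansion of $x$ consists of the first $k-1$ digits of $a_i$ followed by a $1$. Put $Y_t=f_a(X_t)$. In the second case $Y_t=+1$ exactly when the $k$-th digit of $a_i$ is $1$. For each $a$, this process is stationary, $\beta_Z(\tau)=0$, and $f_a$ has zero risk.

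For $1\le i\le d$ and $r\in(n+h-\tau,n+h]$, consider the event that $\chi_r=i$, all other marks in this window vanish, and no other mark in $(1-\tau,n]$ equals $i$. These $\tau d$ events are disjoint, and each has probability at least
\[
\frac1{8n}\Big(1-\frac{\tau d}{8n}-\frac{n+\tau}{8n}\Big)\ge\frac1{16n}.
\]
On such an event, $(Z_{1:n},X_{n+h})$ depends on $a_i$ only through its first $n+h-r$ digits, while $Y_{n+h}$ is determined by the next digit. The conditional expected loss is then $1$. So the excess risk, averaged over $a$, is at least $\tau d/(16n)$.

\paragraph{Part (b).}
Use the process with repetitions, with $X\sim N(0,I_d)$ and $Y=\ip{\theta}{X}+W$ for an independent $W\sim N(0,1)$. By \eqref{eq:same},
\[
\nu_h=d\sum_{|j|<s}\Big(1-\frac{|j|}h\Big)\frac{s-|j|}{s+|j|}.
\]
Each summand lies between $\frac12(1-|j|/s)^2$ and $1-|j|/s$, so $sd/3\le\nu_h\le sd$. Take the prior $\theta\sim N(0,R^2I_d)$ and reveal $(\omega_l)$ to the forecaster. The Bayes excess risk is then $\E\tr(R^{-2}I_d+A)^{-1}$, where $A$ is the Gram matrix of the $M$ distinct covariates. Since $\E A=(\E M)I_d$, Jensen's inequality bounds this below by $d/(R^{-2}+3n/s)$. Let $R\to\infty$.

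\paragraph{Part (c).}
Let $\mathcal P$ be the set of real polynomials of degree at most $n$ with $p(0)=1$ and $p(1)=0$. \citet{lsv} proved that
\[
v_n\triangleq\min_{p\in\mathcal P}\max_{|z|=1}|p(z)|^2=\sec^{2n+2}\Big(\frac\pi{2n+2}\Big).
\]
For $p(z)=1-\sum_{j=1}^nc_jz^j$ in $\mathcal P$, the forecaster $\sum_jc_jY_{n+1-j}$ has mean squared error $\int|p|^2d\lambda$, whatever the mean of $Y$. Here $\lambda$ is the spectral measure of $Y$, a symmetric probability measure on the unit circle. The best constant has risk $1$, so the minimax excess risk is at most $v_n-1$.

Conversely, Sion's minimax theorem gives a symmetric probability measure $\lambda$ with $\inf_{p\in\mathcal P}\int|p|^2d\lambda=v_n$. Let $Y$ be the centered Gaussian process with this spectral measure, plus an independent constant drawn from $N(0,R^2)$. The Bayes forecaster is linear, and its risk is $\min_{x\in\R}\{\psi(x)+R^2x^2\}$, where
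\[
\psi(x)=\min\Big\{\int|p|^2d\lambda:\ \deg p\le n,\ p(0)=1,\ p(1)=x\Big\}.
\]
The function $\psi$ is finite, convex and nonnegative, hence continuous. The Bayes risk therefore tends to $\psi(0)=v_n$ as $R\to\infty$.\hfill$\blacksquare$\end{document}
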